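# Non-stochastic Rank-1 Bandits with a Moving Best Entry

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a learner that picks one entry of a $K\times L$ matrix $u_tv_t^\top$ in each of $n$ rounds, sees its noisy value, and competes with the best fixed entry in hindsight. Regret of order $\sqrt{(K+L)n}$ is known when the same entry is largest in every round. We ask what it costs to let that entry move. Suppose that the latent values are bounded away from zero, and that $Q_u\ge Q_v$ bound the sums of squared one-step changes of the two factors. For $K+L\le n\le KL$, we prove that the minimax regret is

$$\widetilde\Theta\Big(\sqrt{(K+L)n}+Q_u^{5/8}Q_v^{3/8}\Big).$$

If both budgets equal $Q$, or if there are $Q$ change points, it is $\Theta\big(\sqrt{(K+L)n}+\min\{Q,\sqrt{KLn}\}\big)$ for all $n\ge K+L$. Thus a change point adds only a constant to the regret, however large the matrix is.

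## 1 Introduction

This work concerns rank-1 bandits whose best row and column change over time. The manuscript *Non-stochastic Low Rank Bandit* [Anonymous] motivates the rank-1 model by a marketer who pairs a population segment with a channel. Its algorithm, LRB, runs one copy of Exp3 on the rows and another on the columns. Its proof gives regret $\widetilde O(\sqrt{(K+L)n}/\Delta)$, where $\Delta$ is the smallest latent value.

That model is meant to include piecewise i.i.d. preferences, but the proof assumes that one entry is largest in every round. The assumption matters: a single change point can give LRB linear regret (Proposition 1). How much drift can any algorithm tolerate while paying for $K+L$ parameters rather than $KL$?

Existing methods offer two answers. Treating entries as unrelated arms gives $O(\sqrt{KLn})$, which is vacuous when $n\le KL$. Tracking the best entry of each round across $Q$ change points costs $\Omega(\min\{n,\sqrt{Q(K+L)n}\})$ against that moving benchmark. For $K=L=\sqrt n$ and $Q=n^{3/4}$, both guarantees are linear in $n$. We show that the minimax regret is $\Theta(n^{3/4})$.

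Two observations drive the result. First, the gain from replacing both the row and the column is the sum of the two unilateral gains and an *interaction*, the product of the row gap and the column gap. LRB controls only the unilateral gains. Second, up to the effect of drift, the interaction is at most a bonus for the row plus a bonus for the column. A learner can earn back the average bonus by briefly exploiting a constant number of sampled rows and columns. It never needs to find the currently best entry.

We contribute an algorithm built on this idea (Theorem 1), a matching lower bound for $n\le KL$ (Theorem 2), and the rate for equal budgets or change points at all horizons (Theorem 3). The lower bound rules out the drift cost $\sqrt{Q_uQ_v}$ that Cauchy–Schwarz suggests.

Sections 2 and 3 give the tools and the model. Section 4 describes the algorithm, Section 5 analyzes it, and Section 6 constructs hard instances. Sections 7 and 8 cover earlier work and open cases.

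## 2 Background

Let $[k]=\{1,\dots,k\}$, and let $\mathbf e_i$ be a standard basis vector. Consider a $k$-armed bandit with at most $n$ steps. In step $b$ the algorithm draws $I_b\sim x_b$ and receives $X_b$, where $|X_b|\le X_{\max}$. The law of $X_b$ may depend on the arm and on the past. Put

$$F_b(i)=\mathbb E[X_b\mid\text{past},I_b=i],\qquad \mathrm{Reg}=\max_i\mathbb E\sum_b(F_b(i)-X_b).$$

**Fact 1** (log-barrier; see Wei and Luo [2018]). Run mirror ascent from the uniform distribution with regularizer $-\eta^{-1}\sum_i\ln x(i)$ and gain estimates $X_b\mathbf e_{I_b}/x_b(I_b)$. If $\eta X_{\max}\le1/2$, then

$$\mathrm{Reg}\le \frac{k\ln n}{\eta}+\eta\,\mathbb E\sum_bX_b^2+2X_{\max}.$$

This is the usual mirror descent bound with comparator $(1-1/n)\mathbf e_i+\mathbf 1/(nk)$. Its stability term is at most $-X_b-\eta^{-1}\ln(1-\eta X_b)\le\eta X_b^2$.

**Fact 2** [Audibert and Bubeck, 2010]. The algorithm INF has $\mathrm{Reg}=O(X_{\max}\sqrt{kn})$.

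**Fact 3** (proof of Theorem 5.1 of Auer et al. [2002], with base mean $9/16$). There is an absolute $c_0>0$ with the following property. Suppose that $k\ge2$ Bernoulli arms have mean $9/16$, except for a uniformly random one with mean $9/16+\gamma$. If $0\le\gamma\le c_0\min\{1,\sqrt{k/n}\}$, every algorithm has expected $n$-step regret at least $\gamma n/4$.

## 3 Setting

Let $K,L\ge2$ and $n\ge K+L$, and fix $\Delta\in(0,1/2]$. Before play, an adversary chooses $u_t\in[\Delta,1]^K$ and $v_t\in[\Delta,1]^L$ for all $t\in[n]$, subject to

$$\sum_{t<n}\|u_{t+1}-u_t\|_\infty^2\le Q_u,\qquad \sum_{t<n}\|v_{t+1}-v_t\|_\infty^2\le Q_v.$$

Without loss of generality, $n\ge Q_u\ge Q_v$. The choice $Q_u=n$ allows the row factor to move arbitrarily. A *change point* is a time with $(u_{t+1},v_{t+1})\ne(u_t,v_t)$. A sequence with at most $Q$ change points meets the budgets $Q_u=Q_v=Q$.

In round $t$ the learner chooses $(i_t,j_t)$ and observes $r_t\in[0,1]$ with conditional mean $u_t(i_t)v_t(j_t)$. The learner can replace $r_t$ by a coin flip with bias $r_t$, so we take rewards to be Bernoulli. The regret is

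$$R(n)=\max_{i,j}\sum_{t=1}^nu_t(i)v_t(j)-\mathbb E\sum_{t=1}^nr_t.$$

The learner knows $n$, $\Delta$ and the budgets. The letter $C$ denotes positive constants that depend only on $\Delta$.

## 4 Algorithm

Our algorithm, DuelLRB, keeps the two components of LRB, called RowAlg and ColAlg. It changes what is played and how the components are rewarded. Set

$$m=\lceil6/\Delta\rceil,\qquad p=\frac1{m+3},\qquad M=m(m+1),\qquad N=\Big\lceil\frac M{p\Delta^2}\Big\rceil .$$

Time is divided into blocks, each made of $M+N$ segments of $\ell$ rounds. Play in a final incomplete block is arbitrary. Let $\lambda=\Lambda\ell^{-3/2}$, where $\Lambda=4/(c_1\Delta^4)$ and $c_1$ is the constant in Lemma 1. We require $\ell\ge\ell_0=\lceil(16\Lambda/p^2)^2\rceil$.

For $g\in\mathbb R^\ell$, with $g_0=0$, define

$$Z_t(g)=\sum_{r\le t}g_r,\qquad a_t(g)=\frac{2(2\ell+1-t)}{\ell}Z_{t-1}(g)+4g_{t-1},\qquad A(g)=\sum_{t=1}^\ell a_t(g)g_t .$$

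The coefficient $a_t(g)$ is linear in $g_1,\dots,g_{t-1}$.

A segment has a row distribution $x$, a test row $I$, a challenger column $j$, a reference column $c$, and a third column $c'$. It plays $I$ more often when $I$ has been doing well. At the same time it holds a duel between $j$ and $c$.

**Algorithm 1: Segment$(x,I,j,c,c')$**

1. For $t=1,\dots,\ell$:
   - Draw a label from $\{+,-,0,1,\dots,m\}$. The labels $\pm$ have probabilities $p_t^\pm=p\pm\lambda a_t(\hat g)$, and each other label has probability $p$.
   - Use row $I$ on label $+$, and a fresh draw from $x$ otherwise.
   - Use column $j$ on label $1$, column $c'$ on label $0$, and column $c$ otherwise.
   - Set $\hat g_t=\pm r_t/p_t^\pm$ on the labels $\pm$, and $\hat g_t=0$ otherwise.
2. For $k\in[m]$, let $S_k$ be the total reward collected on label $k$.
3. Return $\hat X=Z_\ell(\hat g)+\frac\lambda2A(\hat g)$, $\hat H=(S_1-S_2)/p$, and a random bit $\chi$ with mean
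$$f(S)=e^{S_1/\sqrt\ell}\Big/\sum_{k=1}^me^{S_k/\sqrt\ell}.$$

The probabilities are valid. By induction, $|\hat g_t|\le2/p$ and $\lambda|a_t(\hat g)|\le8\lambda\ell/p\le p/2$.

**Algorithm 2: one block of DuelLRB**

1. Get $x$ from RowAlg and $y$ from ColAlg.
2. Independently draw $I\sim x$, columns $j_0,\dots,j_M\sim y$, and a uniform $\kappa\in[M]$. Set $J_0=j_0$.
3. For $s=1,\dots,M$, run Segment$(x,I,j_s,J_{s-1},J_{s-1})$. Set $J_s=j_s$ if $\chi_s=1$, and $J_s=J_{s-1}$ otherwise.
4. For $s=M+1,\dots,M+N$, run Segment$(x,I,j_\kappa,J_{\kappa-1},J_M)$.
5. Give arm $I$ of RowAlg the reward $X=\sum_s\hat X_s$.
6. Give arm $j_\kappa$ of ColAlg the reward
$$Y=M\hat H_\kappa+\big(1+(1-3p)(m\chi_\kappa-1)\big)\sum_{s>M}\hat H_s .$$

Note that $j_\kappa\sim y$ and $|X|,|Y|\le C\ell$.

### 4.1 Practical Considerations

For fixed $\Delta$, the algorithm stores $O(K+L)$ numbers and makes two bandit updates per block. The budgets enter only through their ratio, which sets $\ell$. The constants are large and were chosen to simplify the proof. We report no experiments.

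## 5 Analysis

**Theorem 1.** *Let RowAlg and ColAlg be the algorithm of Fact 1. With $\ell$ and $\eta$ chosen as in the proof, DuelLRB satisfies*

$$R(n)\le C\Big(\sqrt{(K+L)n\ln n}+Q_u^{5/8}Q_v^{3/8}\Big).$$

We first analyze one block, conditioning on its past so that $x$ and $y$ are fixed. Let $q_u$ and $q_v$ be the sums of squared changes of the factors inside the block, and put

$$\varepsilon=\ell^{-3/2}q_u+\ell^{5/2}q_v.$$

Let $T_s$ be the rounds of segment $s$, and define

$$\bar u_t=\langle x,u_t\rangle,\qquad V_s(j)=\sum_{t\in T_s}\bar u_tv_t(j),\qquad g^{s,i,c}=\big((u_t(i)-\bar u_t)v_t(c)\big)_{t\in T_s}.$$

Fix the inputs of segment $s$ and write $g=g^{s,I,c}$. Given the past, $\hat g_t$ has mean $g_t$. Hence

$$\mathbb E\hat X_s=Z_\ell(g)+\tfrac\lambda2A(g),\qquad \mathbb E\hat H_s=V_s(j)-V_s(c),\tag{1}$$

$$\mathbb E\sum_{t\in T_s}r_t=(1-2p)V_s(c)+pV_s(j)+pV_s(c')+pZ_\ell(g)+\lambda A(g).\tag{2}$$

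The vector $S=(S_1,\dots,S_m)$ has independent increments, whose laws do not depend on $I$. So the process $(j_k,\chi_k,J_k)_{k\le M}$ is independent of $(I,\kappa)$.

**Lemma 1 (duels).** *In a segment, let $\delta_t=\bar u_t(v_t(j)-v_t(c))$, $d=\ell^{-1/2}\sum_t|\delta_t|$, and $w=m\,\mathbb P(\chi=1)$. Then $|w-1|\le d$. Moreover, for some $c_1\in(0,1]$ depending only on $m$:*

- *if all $\delta_t\ge0$, then $w-1\ge\min\{c_1d,\ m/3\}$;*
- *if all $\delta_t\le0$, then $1-w\ge\min\{c_1d,\ 1-p\}$.*

*Proof.* For $z\in[0,1]$, let $w(z)=m\,\mathbb Ef(S)$ when the reward on label 1 has mean $\bar u_tv_t(c)+z\delta_t$. Then $w(1)=w$, and $w(0)=1$ by symmetry. If $S^{-t}$ omits round $t$, then

$$w'(z)=mp\sum_t\delta_t\,\mathbb E\big[f(S^{-t}+\mathbf e_1)-f(S^{-t})\big].\tag{3}$$

Since $\partial_1f=f(1-f)/\sqrt\ell$ and $mp\le1$, we get $|w-1|\le d$.

Suppose that the $\delta_t$ have a common sign. Each $S_k/\sqrt\ell$ has variance at most 1, and $\mathbb E(S_1-S_k)/\sqrt\ell=\pm zpd$ for $k\ge2$. By Chebyshev's inequality there is $d_0=d_0(m)$ such that $d\ge d_0$ implies $w\ge1+m/3$ in the positive case and $w\le p$ in the negative case.

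If $d\le d_0$, then with probability at least $1/2$ all of the $|S_1^{-t}-S_k^{-t}|/\sqrt\ell$ are bounded by a function of $m$. Each expectation in (3) is therefore at least $\ell^{-1/2}$ times a positive function of $m$. Integrating over $z$ finishes the proof. □

For columns $j$ and $c$, let $\theta_t=v_t(j)/v_t(c)-1$, and let $h=h(j,c)$ be its value in the first round of the block. Inside the block, $\sum_t(\theta_{t+1}-\theta_t)^2\le Cq_v$. By Cauchy–Schwarz,

$$|\theta_t-h|\le D:=C\sqrt{\ell q_v},\qquad\text{and}\qquad \ell^{3/2}D^2\le C\varepsilon.$$

Define

$$\psi_s(j,c)=\min\{h^2/\lambda,\ \omega|h|V_s(c)\},$$

where $\omega=1/\Delta$ if $h\ge0$, and $\omega=1-\Delta$ otherwise. Let $w_k(j,c)$ be the value of $w$ in segment $k$ with these two columns.

**Lemma 2 (bonuses).** *For all $i,j,c$, all segments $s$, and all $k\le M$,*

$$\sum_{t\in T_s}(u_t(i)-\bar u_t)(v_t(j)-v_t(c))\le\tfrac\lambda2A(g^{s,i,c})+\psi_s(j,c)+C\varepsilon,\tag{4}$$

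$$(1+p)\psi_s(j,c)\le(1-3p)\big(w_k(j,c)-1\big)\big(V_s(j)-V_s(c)\big)+C\varepsilon.\tag{5}$$

*Proof.* Index the segment by $[\ell]$, and write $g=g^{s,i,c}$ and $Z_t=Z_t(g)$. Put

$$\mathcal E(g)=Z_\ell^2+\frac1\ell\sum_tZ_t^2=\sum_t\frac{2\ell+1-t}\ell\big(2g_tZ_{t-1}+g_t^2\big).$$

The weights are at most 2, and $\sum_tg_t^2\le\sum_{t\ge2}\big(2g_tg_{t-1}+(g_t-g_{t-1})^2\big)$. Therefore

$$\lambda\mathcal E(g)\le\lambda A(g)+2\lambda\sum_{t\ge2}(g_t-g_{t-1})^2\le\lambda A(g)+C\varepsilon.\tag{6}$$

By summation by parts, the left side of (4) is

$$\sum_tg_t\theta_t=Z_\ell\theta_\ell-\sum_{t<\ell}Z_t(\theta_{t+1}-\theta_t)\le Z_\ell h+C\sqrt{\ell q_v\mathcal E(g)}\le Z_\ell h+\tfrac\lambda4\mathcal E(g)+C\varepsilon.$$

We have $Z_\ell h\le\frac\lambda4Z_\ell^2+h^2/\lambda$. We also have $Z_\ell h\le\omega|h|V_s(c)$, because $g_t/(\bar u_tv_t(c))\in[\Delta-1,1/\Delta]$. Thus $Z_\ell h\le\frac\lambda4\mathcal E(g)+\psi_s(j,c)$, and (6) gives (4).

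For (5), note that $\bar u_t(v_t(j)-v_t(c))=\bar u_tv_t(c)\theta_t$ throughout the block. Suppose first that $p|h|\le D$. Then $|\theta_t|\le CD$, so $|w_k-1|\le C\sqrt\ell D$ by Lemma 1. Both $\psi_s$ and the product in (5) are at most $C\ell^{3/2}D^2\le C\varepsilon$ in absolute value.

Otherwise every $\theta_t$ has the sign of $h$, and $|\theta_t|\ge(1-p)|h|$. Lemma 1 gives

$$(w_k-1)(V_s(j)-V_s(c))\ge(1-p)|h|V_s(c)\min\big\{\tfrac12c_1\Delta^2\sqrt\ell\,|h|,\ \omega'\big\},$$

where $\omega'=m/3$ if $h>0$, and $\omega'=1-p$ if $h<0$.

Let $\nu=(1-3p)(1-p)/(1+p)$, which is at least $1/2$. Then $\nu m/3\ge1/\Delta$ and $\nu(1-p)\ge1-6p\ge1-\Delta$, so $\nu\omega'\ge\omega$. Since $V_s(c)\ge\Delta^2\ell$, the choice of $\Lambda$ gives $\frac12\nu c_1\Delta^2\sqrt\ell\,V_s(c)\ge1/\lambda$. This proves (5). □

The next lemma shows that the block earns back both bonuses. The surplus pays for the second moments in Fact 1.

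**Lemma 3 (one block).** *Let $F(i)=\mathbb E[X\mid I=i]$ and $G(j)=\mathbb E[Y\mid j_\kappa=j]$. There is $c_2=c_2(\Delta)>0$ such that, for all $i,j$ and $0\le\eta\le c_2\ell^{-3/2}$,*

$$\sum_{t\in\text{block}}\big(u_t(i)v_t(j)-\mathbb Er_t\big)\le F(i)-\mathbb EX+G(j)-\mathbb EY-\eta\,\mathbb E[X^2+Y^2]+C(\eta\ell+\varepsilon).$$

*Proof.* Let $c_s$ be the reference column of segment $s$. A bar over a function of a row or column denotes its average under $x$ or $y$. Define

$$\mathcal A(i)=\sum_s\mathbb EA(g^{s,i,c_s}),\qquad B_{s,k}(j)=\mathbb E\big[(w_k(j,J_{k-1})-1)(V_s(j)-V_s(J_{k-1}))\big],$$

$$B(j)=\frac1M\sum_{k=1}^M\sum_{s>M}B_{s,k}(j),\qquad \Psi(j)=\frac1M\sum_{k=1}^M\sum_{s>M}\mathbb E\psi_s(j,J_{k-1}).$$

*The rewards of the components.* Since $I$ is independent of $c_s$, the term $Z_\ell(g^{s,I,c_s})$ has mean zero. Given $j_\kappa=j$, the index $\kappa$ is uniform. Given also $\kappa=k$, the column $J_{k-1}$ has its unconditional law. So (1) yields

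$$\mathbb EX=\tfrac\lambda2\bar{\mathcal A},\qquad G(j)-\mathbb EY=\sum_s(V_s(j)-\bar V_s)+(1-3p)(B(j)-\bar B).\tag{7}$$

*The reward of the learner.* Put $W_{s,k}=\mathbb EV_s(J_k)-\bar V_s$, so that $W_{s,0}=0$. The challenger $j_k$ is independent of $J_{k-1}$ and replaces it with probability $w_k/m$. Hence

$$\bar B_{s,k}=m(W_{s,k}-W_{s,k-1})+W_{s,k-1}.\tag{8}$$

By (5), $\bar B_{s,k}\ge-C\varepsilon$. Induction in (8) gives $W_{s,k}\ge-C\varepsilon$, which handles the segments $s\le M$.

For the other segments, sum (8) over $k$ and use $(1-2p)m/M=p$:

$$(1-2p)\bar B=\sum_{s>M}\Big(pW_{s,M}+\frac{1-2p}M\sum_{k=0}^{M-1}W_{s,k}\Big).$$

By (2), this is exactly the gain from the columns $J_M$ and $J_{\kappa-1}$ in those segments. Thus

$$\sum_t\mathbb Er_t\ge\sum_s\bar V_s+(1-2p)\bar B+\lambda\bar{\mathcal A}-C\varepsilon.\tag{9}$$

*The reward of entry $(i,j)$.* For any $c$, the sum $\sum_{T_s}u_t(i)v_t(j)$ equals $V_s(j)+Z_\ell(g^{s,i,c})$ plus the left side of (4). Average this over the law of $c_s$ and sum over $s$.

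All values $V_s(c)$ lie in $[\Delta^2\ell,\ell]$, so the choice of $N$ gives $\psi_k\le\frac pM\sum_{s>M}\psi_s$ for $k\le M$. The $\psi$ terms therefore total at most $(1+p)\Psi(j)$. By (1), (4) and (5),

$$\sum_tu_t(i)v_t(j)\le\sum_sV_s(j)+F(i)+(1-3p)B(j)+C\varepsilon.$$

Subtract (9) and use (7). The regret of the block is at most

$$F(i)-\mathbb EX+G(j)-\mathbb EY-\tfrac\lambda2\bar{\mathcal A}-p\bar B+C\varepsilon.\tag{10}$$

*Second moments.* Given the inputs of a segment, $Z_\ell(\hat g)$ and $\hat H$ have variance at most $C\ell$. Also $\lambda|A(\hat g)|\le C\sqrt\ell$. Writing $\mathcal E_*=\sum_s\mathbb E\,\mathcal E(g^{s,I,c_s})$, we get

$$\mathbb EX^2\le C(\ell+\mathcal E_*).$$

Since $|h|\le1/\Delta$, we have $\ell h^2\le C\psi_s$. Therefore

$$\mathbb EY^2\le C\Big(\ell+\ell^2D^2+\ell^2\sum_k\mathbb E\,h(j_k,J_{k-1})^2\Big)\le C\ell(1+\varepsilon+\bar\Psi).$$

For small enough $c_2$, these bounds give

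$$\eta\,\mathbb E[X^2+Y^2]\le\tfrac\lambda2\mathcal E_*+p\bar\Psi+C(\eta\ell+\varepsilon)\le\tfrac\lambda2\bar{\mathcal A}+p\bar B+C(\eta\ell+\varepsilon),$$

where the last step uses (6) and (5). Substituting in (10) proves the lemma. □

*Proof of Theorem 1.* Decrease $c_2$ so that $\eta\le c_2\ell^{-3/2}$ also ensures $\eta|X|,\eta|Y|\le1/2$. Sum Lemma 3 over the blocks and apply Fact 1 to both components. The second moments cancel, leaving

$$R(n)\le\frac{(K+L)\ln n}\eta+C\big(\eta n+\ell+\ell^{-3/2}Q_u+\ell^{5/2}Q_v\big).\tag{11}$$

Let $\rho=\sqrt{(K+L)(\ln n)/n}$. If $\rho>\ell_0^{-3/2}$, the theorem follows from $R(n)\le n$. Otherwise choose

$$\eta=c_2\rho,\qquad \ell=\max\Big\{\ell_0,\ \big\lfloor\min\{(Q_u/Q_v)^{1/4},\rho^{-2/3}\}\big\rfloor\Big\},$$

reading the ratio as infinite if $Q_v=0$. Then $\eta\le c_2\ell^{-3/2}$ and $\ell\le n^{1/3}$. Since $Q_v\le Q_u\le n$, both drift terms in (11) are at most $C(Q_u^{5/8}Q_v^{3/8}+\rho n)$. □

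**Discussion 1.** The exponents have an informal explanation. A small column gap $h$ that lasts for $\ell$ rounds can be exploited for a gain of order $\ell^{3/2}h^2$. To cover the interaction, the row bonus then needs weight $\lambda\asymp\ell^{-3/2}$. Betting on a rough row at that weight costs $\lambda Q_u$. Treating the column gap as constant within a block costs $\ell Q_v/\lambda$. The two costs balance at $\ell^4=Q_u/Q_v$.

## 6 Hard Instances

In this section all constants are absolute. Fact 3, applied with one factor identically 1, gives regret $\Omega(\sqrt{(K+L)n})$ without any drift. We call this the stationary bound.

### 6.1 Unequal Budgets

**Theorem 2.** *If $n\le KL$, every algorithm has an instance within the budgets on which*

$$R(n)=\Omega\Big(\sqrt{(K+L)n}+Q_u^{5/8}Q_v^{3/8}\Big).$$

*Proof.* Let $\Phi=Q_u^{5/8}Q_v^{3/8}$. By the stationary bound, we may assume that $\Phi\ge C_0\sqrt n$ for a large constant $C_0$. For a small constant $\zeta\in(0,1]$, set

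$$\ell=4\big\lceil(Q_u/Q_v)^{1/4}\big\rceil,\qquad\alpha=\tfrac18\sqrt{Q_u/n},\qquad\beta=\zeta\alpha/\ell .$$

Then $n\alpha^2\ell^{-3/2}=\Theta(\Phi)$, and so

$$KL\ge n=\Omega(C_0^2\ell^3/\alpha^4).\tag{12}$$

*Construction.* Use $\lfloor n/\ell\rfloor$ blocks of length $\ell$, and set all latent values to $3/4$ in the remaining rounds. In round $t$ of a block, let

$$u_t(i)=\tfrac34+\alpha\xi_t(i),\qquad v_t(j)=\tfrac34+\beta\phi_t\sigma(j),\qquad\phi_t=\tfrac2\ell\min\{t,\ell-t\}.$$

Here $\xi_t(i)$ and $\sigma(j)$ are signs, redrawn independently in each block. All latent values lie in $[5/8,7/8]$. The two sums of squared changes are at most $4n\alpha^2\le Q_u$ and $4n\beta^2/\ell^2\le Q_v$.

Under $P_0$, all signs are independent and uniform. Let $\tau(i)=\operatorname{sign}\sum_t\phi_t\xi_t(i)$, with $\operatorname{sign}0=0$. Under $P_{ij}$, the signs of each block have density $1+\frac12\tau(i)\sigma(j)$ relative to $P_0$. The adversary draws $(i,j)$ uniformly and then samples from $P_{ij}$.

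Call reward above $9/16$ per round *excess*. By Khintchine's inequality, the expected excess of entry $(i,j)$ in one block under $P_{ij}$ is

$$\tfrac12\alpha\beta\,\mathbb E_0\Big|\sum_t\phi_t\xi_t(i)\Big|=\Omega(\alpha\beta\sqrt\ell).\tag{13}$$

*Posteriors.* We may take the learner to be deterministic, and we reveal $\xi_t(i_t)$ to it after round $t$. Fix a block and the observed history $\mathcal H$ before it.

Under $P_0$ the likelihood factorizes over the signs. Given the observations, the signs therefore remain independent, and the unrevealed row signs remain uniform. Let $\hat\tau_t$ and $\hat\sigma_t$ be the posterior means after round $t$. They vanish on rows and columns not yet played in the block.

By Bayes' rule, each round changes one coordinate of the martingale $\hat\sigma_t$, by at most $C\beta$. Hence

$$\|\hat\sigma_t\|_1\le C\beta\ell,\qquad\mathbb E_0\big[\|\hat\sigma_t\|_2^2\mid\mathcal H\big]\le C\beta^2\ell.\tag{14}$$

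The likelihood ratio of the block's observations is $1+z$, where $z=\frac12\hat\tau_\ell(i)\hat\sigma_\ell(j)$. We have $\mathbb E_0[z\mid\mathcal H]=0$ and $-\ln(1+z)\le-z+z^2$. Also $\|\hat\tau_\ell\|_2^2\le\ell$. Let $d_{ij}$ be the relative entropy $\mathrm D(P_0\|P_{ij})$ of the full observed history. The chain rule and (14) give

$$\sum_{i,j}d_{ij}\le Cn\ell\beta^2.\tag{15}$$

*The learner's excess.* The excess of the entry played in round $t$ is

$$o_t=\tfrac34\alpha\xi_t(i_t)+\beta\phi_t\sigma(j_t)u_t(i_t).$$

Thus

$$\mathbb E_{ij}\Big[\sum_to_t\Bigm|\mathcal H\Big]=\mathbb E_0\Big[\sum_to_t\Bigm|\mathcal H\Big]+\tfrac12b_{ij},\qquad b_{ij}=\sum_t\mathbb E_0[\tau(i)\sigma(j)o_t\mid\mathcal H].$$

The first term equals $\frac34\beta\sum_t\phi_t\mathbb E_0[\hat\sigma_{t-1}(j_t)\mid\mathcal H]$. By (14), it is at most $C\beta^2\ell^{3/2}$.

To bound $b_{ij}$, condition on the observations before round $t$. The first part of $o_t$ contributes at most $\alpha\mathbf 1\{i_t=i\}|\hat\sigma_{t-1}(j)|$ in absolute value. The second contributes at most $\beta$, and contributes zero unless $i\in\{i_1,\dots,i_t\}$ and $j\in\{j_1,\dots,j_t\}$. By (14), for every $\mathcal H$,

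$$|b_{ij}|\le C\beta\ell^{3/2},\qquad\sum_{i,j}|b_{ij}|\le C\beta\ell^3.$$

On observed histories, $P_{ij}\le2P_0+2(\sqrt{P_{ij}}-\sqrt{P_0})^2$ pointwise, and these squared differences sum to at most $d_{ij}$. So $\mathbb E_{ij}|b_{ij}|\le2\mathbb E_0|b_{ij}|+C\beta\ell^{3/2}d_{ij}$.

Average over $(i,j)$ and use (15) and (12). The learner's expected excess per block, divided by $\alpha\beta\sqrt\ell$, is at most

$$C\Big(\frac{\beta\ell}\alpha+\frac{\ell^{5/2}}{\alpha KL}+\frac{n\ell^2\beta^2}{\alpha KL}\Big)\le C\big(\zeta+C_0^{-2}+\zeta^2\big).$$

For small $\zeta$ and large $C_0$, the learner earns at most half of (13). The expected regret is then $\Omega(n\alpha\beta/\sqrt\ell)=\Omega(\Phi)$, and some realization of the signs attains this. □

### 6.2 Equal Budgets and Change Points

**Theorem 3.** *Fix $\Delta$, and let $0\le Q\le n$. Consider either the sequences with budgets $Q_u=Q_v=Q$, or the sequences with at most $Q$ change points. For both classes and all $n\ge K+L$, the minimax regret is*

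$$\Theta\Big(\sqrt{(K+L)n}+\min\{Q,\sqrt{KLn}\}\Big),$$

*where only the upper constant depends on $\Delta$. Regret $O(\sqrt{(K+L)n}+Q)$ is attainable without knowing $Q$.*

*Proof.* Run DuelLRB with $\ell=\ell_0$ and INF as both components. Lemma 3 with $\eta=0$ and Fact 2 give regret $O(\sqrt{(K+L)n}+Q)$. If $Q>\sqrt{KLn}$, run INF on all $KL$ entries instead.

For the lower bound it suffices to treat change points, and by the stationary bound we may assume that $Q\ge\sqrt n$. Let $\gamma=\zeta\min\{Q/n,\sqrt{KL/n}\}$ for a small constant $\zeta$. Draw $(i,j)$ uniformly. Draw i.i.d. symmetric $\xi_t\in\{0,\pm1\}$ with $\mathbb P(\xi_t\ne0)=16\gamma$, and set

$$u_t=\tfrac34\mathbf 1+\tfrac14\xi_t\mathbf e_i,\qquad v_t=\tfrac34\mathbf 1+\tfrac14\xi_t\mathbf e_j.$$

The learner faces $KL$ Bernoulli arms. Entry $(i,j)$ has mean $9/16+\gamma$, and all others have mean $9/16$. By Fact 3, the expected regret is at least $\gamma n/4$.

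The number of change points is at most twice the number of nonzero $\xi_t$. By Chernoff's bound, it exceeds $Q$ with probability $e^{-\Omega(Q)}$. Those sequences contribute at most $ne^{-\Omega(\sqrt n)}=O(1)$ to the expected regret. So some admissible sequence has regret at least $\gamma n/4-O(1)$, and the stationary bound absorbs the constant. □

### 6.3 One Change Point Defeats LRB

**Proposition 1.** *Let $K=L=2$ and let $n$ be even. Set $u_t=v_t=(2/3,1/6)$ for $t\le n/2$, and $u_t=v_t=(2/3,1)$ afterwards. LRB with Exp3, at the usual exploration rate $\Theta(n^{-1/2})$, has regret $(5/72-o(1))n$.*

*Proof.* A component's *lead* is its estimated cumulative reward of arm 1 minus that of arm 2. The martingale part of each lead has variance $O(n^{3/2})$. With probability $1-o(1)$, both martingale parts stay within $n^{0.8}$ of zero. We work on this event.

A lead above $n^{0.8}$ gives arm 1 probability $1-o(1)$. In the first half each lead has drift at least $1/12$. So after $o(n)$ rounds both leads stay above $n^{0.8}$, and their drift is $1/3-o(1)$. In the second half the drift is $-2/9-o(1)$ as long as both remain above $n^{0.8}$. Since $2/9<1/3$, they remain there to the end.

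LRB thus averages $4/9+o(1)$ per round, while entry $(2,2)$ averages $37/72$. □

## 7 Related Work

**Rank-1 Bandits:** Katariya et al. [2016] introduced the stochastic problem. Zimmert and Seldin [2018] extended it to factored rewards, and Trinh et al. [2020] gave an asymptotically optimal algorithm for Bernoulli rewards. Lykouris et al. [2020] let an adversary rescale all arms by a common factor. In these works, as in the analysis of LRB [Anonymous], the best action does not move. The use of separate row and column components and the lower bound $\Delta$ on latent values come from LRB.

**Path-Length Bounds:** Wei and Luo [2018], Bubeck et al. [2019] and Zhang [2026] bound bandit regret by the variation of the rewards, the last using squared changes. Applied to our problem, their bounds count $KL$ arms. They also measure the variation of realized rewards, which is linear in $n$ under Bernoulli noise. We borrow an idea from Bubeck et al.: favoring recently successful arms creates a gain that offsets the second-moment term of the log-barrier. Here that gain must also pay for the interaction between two learners.

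**Ranked Bandits:** Rewarding a learner for its marginal improvement, so that the improvements telescope, goes back to Radlinski et al. [2008] and Streeter and Golovin [2009]. Identity (8) applies this idea to a chain of duels.

**Lower Bounds:** Chen et al. [2021] hide a good action in correlations that other actions cannot detect, for combinatorial bandits with nonlinear rewards. The construction in Theorem 3 is of this kind. Theorem 2 instead correlates a rough row with a smooth column. Its Hellinger change of measure is standard; see Foster et al. [2021].

## 8 Conclusions

A fixed best entry is not needed for regret of order $\sqrt{(K+L)n}$. That rate survives up to order $\sqrt{(K+L)n}$ arbitrary change points. When the factors drift at different speeds and the matrix has at least as many entries as there are rounds, the cost of drift is $Q_u^{5/8}Q_v^{3/8}$.

Theorems 1 and 2 differ by a factor $\sqrt{\ln n}$ in the stationary term. For unequal budgets with $n>KL$, Theorem 1 still holds, but we have not determined the minimax rate. The optimal dependence on $\Delta$, adaptation to an unknown ratio $Q_u/Q_v$, and adversaries that react to the learner also remain open.

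## References

Anonymous. Non-stochastic low rank bandit. Manuscript.

J.-Y. Audibert and S. Bubeck. Regret bounds and minimax policies under partial monitoring. *JMLR*, 2010.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

S. Bubeck, Y. Li, H. Luo, and C.-Y. Wei. Improved path-length regret bounds for bandits. *COLT*, 2019.

X. Chen, Y. Han, and Y. Wang. Adversarial combinatorial bandits with general non-linear reward functions. arXiv:2101.01301, 2021.

D. Foster, S. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

S. Katariya, B. Kveton, C. Szepesvári, C. Vernade, and Z. Wen. Stochastic rank-1 bandits. arXiv:1608.03023, 2016.

T. Lykouris, V. Mirrokni, and R. Paes Leme. Bandits with adversarial scaling. arXiv:2003.02287, 2020.

F. Radlinski, R. Kleinberg, and T. Joachims. Learning diverse rankings with multi-armed bandits. *ICML*, 2008.

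M. Streeter and D. Golovin. An online algorithm for maximizing submodular functions. *Advances in Neural Information Processing Systems*, 2009.

C. Trinh, E. Kaufmann, C. Vernade, and R. Combes. Solving Bernoulli rank-one bandits with unimodal Thompson sampling. *ALT*, 2020.

C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. *COLT*, 2018.

M. Zhang. Toward optimal second-order path-length guarantee for adversarial multi-armed bandits. arXiv:2608.15996, 2026.

J. Zimmert and Y. Seldin. Factored bandits. *NeurIPS*, 2018.
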